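# A Short Proof of the Redistribution Theorem for Coupled-Activity Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the redistribution theorem of Parasnis and Amin, which concerns networked agents who choose non-negative efforts in a sustainable and an unsustainable activity. The theorem assumes small network effects, weak cross-activity effects, and positive pre-intervention efforts. It states that the policy with the largest permitted penalties and premiums minimizes unsustainable effort and, beyond a threshold, eliminates it. If the budget and penalties are jointly large enough, the same policy maximizes welfare and leaves no agent worse off.

We give a self-contained proof using three short lemmas: one contraction estimate and two inductions on best responses. The proof never has to determine which agents abandon an activity. It also shows that the utility comparison holds under weaker assumptions. The threshold formula printed in the original statement contains an algebraic error. We give a counterexample to that formula and prove the threshold assertion with the corrected one.

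## 1 Introduction

A planner who wants to protect forests can fine unsustainable production and raise the reward for sustainable production. When producers benefit from their neighbors' efforts, the outcome is hard to predict. A fine on one producer can hurt the others, and a premium can stimulate unsustainable production nearby.

Parasnis and Amin [1] study this problem as a network game with two coupled activities. Their Theorem 6 gives conditions under which a single policy is best for both the forest and the producers. We call it the *redistribution theorem*. It is the result that their abstract highlights and their conclusion ranks as the most important, and it is the subject of this paper.

Two features of the game make the theorem difficult. First, an agent's two efforts are substitutes while neighbors' efforts are complements, so best responses do not preserve the usual order. Second, a strong intervention drives some efforts to zero, and the linear equilibrium formula then fails. The proof in [1] describes these boundary equilibria through block-matrix formulas, follows the set of inactive agents along a path of prices, and joins the pieces by continuity. It draws on two earlier theorems and thirteen auxiliary lemmas.

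We compare two policies by running best-response dynamics under both, starting from zero effort. Any weak inequality that holds at the start and survives each round also holds between the two equilibria. A round involves only one agent's quadratic problem in two variables, which can be solved explicitly, boundary cases included.

### Our Contributions

1. ***A short proof:*** We prove the redistribution theorem under the assumptions of [1], covering interior and boundary equilibria together (Theorem 1). No result of [1] is used. The tools are first-order conditions, the non-expansiveness of projections, and Banach's fixed-point theorem.

2. ***Weaker assumptions for the utility comparison:*** Given small network effects and a sufficient budget and penalty, we show that the policy is best for every agent as soon as cross-activity effects are weaker than intra-activity effects (Theorem 1-(iii)). This part needs neither the stronger bound on cross-activity effects nor the positivity of pre-intervention efforts assumed in [1].

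3. ***A corrected threshold:*** The assertion that unsustainable effort vanishes is false with the threshold printed in [1] (Proposition 2). Theorem 1-(ii) proves it with the threshold that the argument of [1] sets out to compute.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones. Inequalities, absolute values, signs, maxima and minima of vectors are taken entry by entry. For a pair $v=(v^A,v^B)$ of scalars or vectors, we put $v^\pm:=v^A\pm v^B$. For a pair of vectors, $v_i:=(v_i^A,v_i^B)$.

## 2 Intervention Design Problem

The model is that of [1], which adds non-negativity constraints to a game of Chen, Zenou and Zhou [2]. There are $n$ agents, linked by a symmetric non-negative matrix $G=(g_{ij})$ with zero diagonal. In [1] its entries are binary, but we do not need this. Agent $i$ chooses a sustainable effort $x_i^A\ge0$ and an unsustainable effort $x_i^B\ge0$. Under the prices $p=(p^A,p^B)\in\mathbb R^n\times\mathbb R^n$, the agent's utility is

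$$
\begin{aligned}
u_i(x;p)={}&p_i^Ax_i^A+p_i^Bx_i^B-\tfrac12(x_i^A)^2-\tfrac12(x_i^B)^2-\beta x_i^Ax_i^B\\
&+\sum_{j}g_{ij}\Big(\delta\,(x_i^Ax_j^A+x_i^Bx_j^B)+\mu\,(x_i^Ax_j^B+x_i^Bx_j^A)\Big).
\end{aligned}\tag{1}
$$

Here $\beta\in(0,1)$ measures substitutability, $\delta>0$ the intra-activity network effect, and $\mu>0$ the cross-activity network effect. We number the assumptions as in [1]. The first is in force throughout.

**Assumption 1.** The spectral radius $\rho(G)$ satisfies $\kappa\,\rho(G)<1$, where
$$\kappa:=\max\left\{\frac{|\delta+\mu|}{1+\beta},\ \frac{|\delta-\mu|}{1-\beta}\right\}.$$

Under this assumption the game has exactly one Nash equilibrium $x(p)$ (Lemma 1). We write $U_i(p):=u_i(x(p);p)$.

The assumption also ensures that the matrices
$$M^\pm:=\big((1\pm\beta)I-(\delta\pm\mu)G\big)^{-1},\qquad M_\Delta:=M^--M^+$$
exist. Adding and subtracting the equations $\partial u_i/\partial x_i^A=0$ and $\partial u_i/\partial x_i^B=0$ shows that they hold for all $i$ if and only if

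$$x^\pm=M^\pm p^\pm.\tag{2}$$

The solution of (2) can have negative entries, so it need not equal $x(p)$.

The planner starts from prices $p_0$, with a budget $b\ge\mathbf 0$ and maximum penalties $\rho^{\max}\ge\mathbf 0$. The set of *admissible policies* is

$$\mathcal P:=\big\{p:\ p^A\ge p_0^A,\quad p_0^B-\rho^{\max}\le p^B\le p_0^B,\quad p^+\le p_0^++b\big\}.$$

Given a tolerance $\tau^B$, the planner's problem is

$$\boldsymbol P_{\mathrm R}:\qquad \underset{p\in\mathcal P}{\text{Maximize}}\ \sum_{i=1}^nU_i(p)\qquad\text{s.t.}\qquad\sum_{i=1}^nx_i^B(p)\le\tau^B .$$

We invoke the remaining assumptions only where stated.

**Assumption 2.** $\mu<\delta$.

**Assumption 2′.** $\mu<\beta\delta$.

**Assumption 3.** $x^A(p_0)>\mathbf 0$ and $x^B(p_0)>\mathbf 0$.

The redistribution theorem of [1] is stated under Assumptions 1, 2′ and 3. Assumption 2′ implies Assumption 2.

### Related Works

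***The Redistribution Theorem:*** The only earlier proof that we know of is the one in [1], and we keep several of its intermediate goals. That proof shows that equilibrium efforts are monotone in prices, and it compares utilities through the sum and the absolute difference of each agent's efforts. It also contains the price inequalities that we use for part (iii), and it considers auxiliary games with sign constraints on activity $B$ only. Our contribution is the observation that the comparisons (10) and (11) below are preserved by a single round of best responses. This makes a description of the boundary equilibria unnecessary.

***Multi-Activity Network Games:*** The sum and difference coordinates, formula (2), and the expression for utilities at an interior equilibrium come from [2]. Kor and Zhou [3] and Zhang, Parasnis and Amin [4] study interventions with any number of activities. Their models have unrestricted real efforts and quadratic intervention costs, so the boundary difficulty treated here does not arise.

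***Contractions and Monotone Iteration:*** Treating constrained best responses as projections and proving that they contract is standard; see Parise and Ozdaglar [5], whose framework includes multi-activity games. Lemma 1 is an instance of this method. Monotone iteration of best responses is familiar from supermodular games [6, 7]. The freedom to choose an order suited to the game is studied by Echenique [8], and order-preserving projections are applied to complementarity problems by Isac and Németh [9].

## 3 Optimal Policies

Consider the admissible policy that imposes the full penalty and adds both the penalty and the budget to the sustainable price:

$$p_{\mathrm R}:=\big(p_0^A+\rho^{\max}+b,\ \ p_0^B-\rho^{\max}\big).$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumptions 2′ and 3, we have $x^B(p_{\mathrm R})\le x^B(p)$ for every $p\in\mathcal P$. In particular, $p_{\mathrm R}$ minimizes aggregate unsustainable effort over $\mathcal P$.*

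*(ii) Under Assumptions 2′ and 3, we have $x^B(p_{\mathrm R})=\mathbf 0$ whenever $\rho^{\max}\ge\rho^0$ and $b\ge b^0$ for some $(\rho^0,b^0)\in\mathbb R^n\times\mathbb R^n$ satisfying*

$$\rho^0=\tfrac12(M^-)^{-1}\big((M^++M^-)p_0^B-M_\Delta p_0^A-M_\Delta b^0\big).\tag{3}$$

*(iii) Under Assumption 2 and the budget-penalty sufficiency condition*

$$\rho^{\max}+\tfrac12b\ \ge\ p_0^B-p_0^A,\tag{4}$$

*we have $U_i(p_{\mathrm R})\ge U_i(p)$ for every $i\in[n]$ and every $p\in\mathcal P$. In particular, $U_i(p_{\mathrm R})\ge U_i(p_0)$ for all $i$.*

*Consequently, under Assumptions 1, 2′ and 3 and condition (4), the policy $p_{\mathrm R}$ is an optimal solution of $\boldsymbol P_{\mathrm R}$ whenever that problem is feasible.*

The theorem allows $b=\mathbf 0$. It contains every assertion of [1, Theorem 6], with one change. In place of (3), that statement has

$$\rho^0=\tfrac12(M^-)^{-1}\big(M^+p_0^B-p_0^A-M_\Delta b^0\big).\tag{5}$$

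The proof in [1] presents (5) as a rearrangement of $M_\Delta p^A=(M^++M^-)p^B$ at the redistribution policy with penalty $\rho^0$ and budget $b^0$. Carrying out this rearrangement gives (3). The change cannot be avoided, as the next result shows.

**Proposition 2.** *Theorem 1-(ii) is false if (3) is replaced by (5), even for two agents joined by an edge.*

We prove Theorem 1 in Appendix A and Proposition 2 in Appendix B. The proof of the theorem has three steps.

1. An agent's cost is the square of a norm. Best responses are projections in this norm, so best-response dynamics converge. At equilibrium, each agent's utility equals that agent's cost (Lemma 1).
2. If the constraint $x^A\ge\mathbf 0$ is dropped, best responses are monotone in the coordinates $(x^A+\beta x^B,\,-x^B)$ (Lemma 2). With Assumption 3, this monotonicity also shows that the dropped constraint never binds on $\mathcal P$. Parts (i) and (ii) follow.
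3. In the original game, best responses are monotone in total effort $x^+$ and specialization $|x^-|$ (Lemma 3). The cost increases in both, and part (iii) follows.

## 4 Conclusion

The redistribution theorem, with its threshold corrected, rests on two properties of a single agent's best response. They account separately for the two bounds on cross-activity effects: $\mu<\beta\delta$ is used to reduce unsustainable effort, while $\mu<\delta$ suffices for the utility comparison. The network enters only through its non-negative weights and the bound that makes best responses contract.

## References

[1] R. Parasnis and S. Amin, "Optimal interventions in coupled-activity network games: Application to sustainable forestry," arXiv:2404.13662, 2024.

[2] Y.-J. Chen, Y. Zenou, and J. Zhou, "Multiple activities in networks," *American Economic Journal: Microeconomics*, vol. 10, no. 3, pp. 34–85, 2018.

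[3] R. Kor and J. Zhou, "Multi-activity influence and intervention," *Games and Economic Behavior*, vol. 137, 2023. arXiv:2106.09410.

[4] C. Zhang, R. Parasnis, and S. Amin, "Network intervention by polling strategic agents," arXiv:2610.08347, 2026.

[5] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games and Economic Behavior*, vol. 114, 2019. arXiv:1712.08277.

[6] D. M. Topkis, "Equilibrium points in nonzero-sum $n$-person submodular games," *SIAM Journal on Control and Optimization*, vol. 17, no. 6, pp. 773–787, 1979.

[7] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, no. 6, pp. 1255–1277, 1990.

[8] F. Echenique, "A characterization of strategic complementarities," *Games and Economic Behavior*, vol. 46, no. 2, pp. 325–347, 2004.

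[9] G. Isac and A. B. Németh, "Projection methods, isotone projection cones, and the complementarity problem," *Journal of Mathematical Analysis and Applications*, vol. 153, no. 1, pp. 258–275, 1990.

## Appendix A: Proof of Theorem 1

Given prices $p$ and an effort profile $x$, define the *effective prices*

$$q^A:=p^A+G(\delta x^A+\mu x^B),\qquad q^B:=p^B+G(\mu x^A+\delta x^B).\tag{6}$$

Equivalently,

$$q^\pm=p^\pm+(\delta\pm\mu)Gx^\pm.\tag{7}$$

Since $g_{ii}=0$, the pair $q_i$ does not depend on $x_i$. By (1), agent $i$ earns $q_i\cdot v-\|v\|^2$ by playing $v\in\mathbb R^2$ against $x$, where

$$\|v\|^2:=\tfrac12(v^A)^2+\tfrac12(v^B)^2+\beta v^Av^B=\tfrac{1+\beta}4(v^+)^2+\tfrac{1-\beta}4(v^-)^2.\tag{8}$$

As $0<\beta<1$, this defines an inner-product norm on $\mathbb R^2$.

Throughout, $y$ denotes the profile of best responses to $x$ under $p$. For a second profile $\bar x$ and prices $\bar p$, the corresponding objects are $\bar q$ and $\bar y$. Prices in the three lemmas may have any sign.

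**Lemma 1.** *Let every agent's strategy set be a non-empty closed convex cone $K\subseteq\mathbb R^2$. For every $p$, best responses are unique, the game has exactly one Nash equilibrium $x$, and simultaneous best-response iteration converges to $x$ from any initial profile. Moreover, $u_i(x;p)=\|x_i\|^2$ for all $i$.*

**Proof.** Define $w$ by $w^\pm:=q^\pm/(1\pm\beta)$. Since $q_i\cdot v=\frac12(q_i^+v^++q_i^-v^-)$, completing the square gives
$$q_i\cdot v-\|v\|^2=\|w_i\|^2-\|v-w_i\|^2.$$
Hence $y_i$ is the projection of $w_i$ onto $K$ in the norm (8).

Projections onto closed convex sets are non-expansive. For two profiles $x,\bar x$ under the same prices, (7) and (8) therefore give
$$\|y_i-\bar y_i\|\le\|w_i-\bar w_i\|\le\kappa\sum_jg_{ij}\|x_j-\bar x_j\|.$$
The symmetric matrix $G$ has Euclidean operator norm $\rho(G)$. Thus $x\mapsto y$ is a contraction with factor $\kappa\rho(G)<1$ in the norm $(\sum_i\|x_i\|^2)^{1/2}$. Its fixed points are the Nash equilibria, so Banach's theorem gives existence, uniqueness and convergence.

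At equilibrium, agent $i$ could play $tx_i$ for any $t\ge0$. Hence $t\,q_i\cdot x_i-t^2\|x_i\|^2$ is maximized at $t=1$. This gives $q_i\cdot x_i=2\|x_i\|^2$, and so $u_i(x;p)=\|x_i\|^2$. $\square$

The original game has $K=\mathbb R_{\ge0}^2$. We also use the *relaxed game* with $K=\mathbb R\times\mathbb R_{\ge0}$, in which only unsustainable effort must be non-negative. Its equilibrium is denoted by $z(p)$.

**Lemma 2.** *Suppose Assumption 2′ holds. If $p^A\le\bar p^A$ and $p^B\ge\bar p^B$, then $z^A(p)\le z^A(\bar p)$ and $z^B(p)\ge z^B(\bar p)$.*

**Proof.** With $r:=v^A+\beta v^B$, the payoff of agent $i$ separates as
$$\Big(q_i^Ar-\tfrac12r^2\Big)+\Big((q_i^B-\beta q_i^A)v^B-\tfrac{1-\beta^2}2(v^B)^2\Big).$$
In the relaxed game, $r\in\mathbb R$ and $v^B\ge0$ are chosen independently. The best responses therefore satisfy

$$y^A+\beta y^B=q^A,\qquad(1-\beta^2)\,y^B=\max\{\mathbf 0,\ q^B-\beta q^A\}.\tag{9}$$

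Suppose two profiles satisfy

$$x^A+\beta x^B\le\bar x^A+\beta\bar x^B,\qquad x^B\ge\bar x^B.\tag{10}$$

Then also $x^A\le\bar x^A$. By (6),
$$
\begin{aligned}
q^A&=p^A+\delta\,G(x^A+\beta x^B)-(\beta\delta-\mu)\,Gx^B,\\
q^B-\beta q^A&=p^B-\beta p^A-(\beta\delta-\mu)\,Gx^A+(\delta-\beta\mu)\,Gx^B.
\end{aligned}
$$
Both $\beta\delta-\mu$ and $\delta-\beta\mu$ are positive by Assumption 2′. Comparing term by term gives $q^A\le\bar q^A$ and $q^B-\beta q^A\ge\bar q^B-\beta\bar q^A$. By (9), the pair $(y,\bar y)$ again satisfies (10).

Now start both best-response iterations at the zero profile. Then (10) holds in every round, and by Lemma 1 it holds for the limits $z(p)$ and $z(\bar p)$. This gives both claims. $\square$

**Lemma 3.** *Suppose Assumption 2 holds. If $p^+\le\bar p^+$ and $|p^-|\le\bar p^-$, then $U_i(p)\le U_i(\bar p)$ for all $i$.*

**Proof.** We first show that best responses in the original game satisfy
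$$y^+=\max\left\{\mathbf 0,\ \frac{q^++|q^-|}2,\ \frac{q^+}{1+\beta}\right\},\qquad y^-=\operatorname{sgn}(q^-)\min\left\{\frac{|q^-|}{1-\beta},\ y^+\right\}.$$

The first-order conditions of agent $i$ are
$$q_i^A\le y_i^A+\beta y_i^B,\qquad q_i^B\le y_i^B+\beta y_i^A,$$
each with equality if the corresponding effort is positive. Both right-hand sides are at most $y_i^+$, and they add up to $(1+\beta)y_i^+$. So $y_i^+$ is at least each of
$$0,\qquad\max\{q_i^A,q_i^B\}=\tfrac12\big(q_i^++|q_i^-|\big),\qquad q_i^+/(1+\beta).$$
It equals the first, second or third of these when zero, one or two efforts are positive, respectively. This proves the formula for $y^+$.

With $v^+=y_i^+$ fixed, the payoff is a concave parabola in $v^-$ with vertex $q_i^-/(1-\beta)$, and the constraint is $|v^-|\le y_i^+$. This proves the formula for $y^-$.

Now suppose two profiles satisfy

$$x^+\le\bar x^+,\qquad|x^-|\le\bar x^-.\tag{11}$$

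Since $\delta\pm\mu>0$, equation (7) and the triangle inequality give $q^+\le\bar q^+$ and $|q^-|\le\bar q^-$. The formula for $y^+$ then gives $y^+\le\bar y^+$, after which the formula for $y^-$ gives $|y^-|\le\bar y^-$. Thus $(y,\bar y)$ again satisfies (11).

Iterating from the zero profile shows that (11) holds for $x(p)$ and $x(\bar p)$. Since $x^+(p)\ge\mathbf 0$, Lemma 1 and (8) yield
$$U_i(p)=\|x_i(p)\|^2\le\|x_i(\bar p)\|^2=U_i(\bar p).\qquad\square$$

**Proof of Theorem 1.** By the definition of $\mathcal P$ and the identity $p^A=p^+-p^B$, every $p\in\mathcal P$ satisfies

$$p_0^A\le p^A\le p_{\mathrm R}^A,\qquad p_0^B\ge p^B\ge p_{\mathrm R}^B,\qquad p^+\le p_{\mathrm R}^+.\tag{12}$$

(i) By Assumption 3, the constraints $x_i^A\ge0$ are slack at $x(p_0)$. Each payoff is concave in the agent's own efforts, so removing these constraints creates no profitable deviation. Hence $z(p_0)=x(p_0)$.

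For $p\in\mathcal P$, Lemma 2 and (12) give $z^A(p)\ge z^A(p_0)>\mathbf 0$. Thus $z(p)$ is non-negative, and so it is also an equilibrium of the original game. By uniqueness, $x(p)=z(p)$ for all $p\in\mathcal P$. A second application of Lemma 2 and (12) gives $x^B(p_{\mathrm R})\le x^B(p)$.

(ii) Let $\hat p:=(p_0^A+\rho^0+b^0,\ p_0^B-\rho^0)$. Multiplying (3) by $2M^-$ and rearranging gives
$$M^+(p_0^++b^0)=M^-(p_0^-+2\rho^0+b^0),$$
that is, $M^+\hat p^+=M^-\hat p^-$. Call this vector $h$. The profile $(h,\mathbf 0)$ satisfies the stationarity conditions (2) under $\hat p$, and it is allowed in the relaxed game whatever the signs of $h$. By concavity, it equals $z(\hat p)$.

Since $\hat p^A\le p_{\mathrm R}^A$ and $\hat p^B\ge p_{\mathrm R}^B$, the proof of (i) and Lemma 2 give
$$\mathbf 0\le x^B(p_{\mathrm R})=z^B(p_{\mathrm R})\le z^B(\hat p)=\mathbf 0.$$

(iii) We have $p_{\mathrm R}^-=p_0^-+2\rho^{\max}+b$, so (4) says that $-p_{\mathrm R}^-\le p_0^-$. For $p\in\mathcal P$, (12) gives $p_0^-\le p^-\le p_{\mathrm R}^-$. Hence $|p^-|\le p_{\mathrm R}^-$. Since also $p^+\le p_{\mathrm R}^+$, Lemma 3 applies with $\bar p=p_{\mathrm R}$. The comparison with $p_0$ follows because $p_0\in\mathcal P$.

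Finally, if some admissible policy meets the tolerance $\tau^B$, then so does $p_{\mathrm R}$ by (i). Summing (iii) over the agents shows that $p_{\mathrm R}$ is optimal for $\boldsymbol P_{\mathrm R}$. $\square$

## Appendix B: Proof of Proposition 2

**Proof.** Take two agents with $g_{12}=g_{21}=1$, and let
$$\beta=\tfrac12,\quad\delta=\tfrac3{10},\quad\mu=\tfrac1{10},\quad p_0=\big(\tfrac9{10}\mathbf 1,\ \mathbf 1\big),\quad\rho^{\max}=\tfrac1{10}\mathbf 1,\quad b=\tfrac15\mathbf 1.$$
Assumptions 1 and 2′ hold, and we have $M^+\mathbf 1=\frac{10}{11}\mathbf 1$ and $M^-\mathbf 1=\frac{10}3\mathbf 1$. A non-negative solution of (2) is the equilibrium, by concavity and Lemma 1. Hence $x(p_0)=(\frac{23}{33}\mathbf 1,\frac{34}{33}\mathbf 1)$, and Assumption 3 holds.

For $b^0=\mathbf 0\le b$, formula (5) gives $\rho^0=\frac3{2200}\mathbf 1\le\rho^{\max}$, so it predicts $x^B(p_{\mathrm R})=\mathbf 0$. However, $p_{\mathrm R}=(\frac65\mathbf 1,\frac9{10}\mathbf 1)$, and (2) gives $x(p_{\mathrm R})=(\frac{16}{11}\mathbf 1,\frac5{11}\mathbf 1)$, in which both agents exert positive unsustainable effort. $\square$
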